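\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\hs}{\widehat{\Sigma}}
\newcommand{\ts}{\widetilde{\Sigma}_{11}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
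\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Spurious minima and Heywood cases\\ in overfitted factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\hs=AA^\top+\Psi$ be an $n\times n$ covariance matrix with $r$ factors, where $\Psi>0$ is diagonal and any $r$ rows of $A$ are linearly independent. We study the local minima of the I-divergence between $\hs$ and $HH^\top+D$, where $H$ has $k\ge r$ columns and $D\ge0$ is diagonal. Minima that are not global can occur if and only if $r\ge2$ and $k\le n-2$. At each of them, however, at least $k-C(r^2+r\log\log n)$ diagonal entries of $D$ vanish, where $C$ is an absolute constant. Beyond this number of factors, every local minimum with nonsingular $D$ is therefore an exact fit. For $r\ge9$ the order $r^2+r\log\log n$ is optimal, as long as it does not exceed the order of $n$. Beyond the same number of factors, and from almost every initial value, alternating I-divergence minimization drives to zero either the divergence or the smallest diagonal entry of $D$.
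\end{abstract}

\section{Introduction}

Factor analysis (FA) describes $n$ observed variables by means of $k<n$ latent ones, through the relation
\begin{equation}\label{eq:model}
Y=HX+\epsilon .
\end{equation}
The components of $X$ and $\epsilon$ are uncorrelated and those of $X$ have unit variance, so that $Y$ has covariance $HH^\top+D$ with $D\ge0$ diagonal. The usual way of fitting \eqref{eq:model} to a covariance matrix $\hs$ is normal maximum likelihood, that is, minimization of an I-divergence. The minimization is carried out by local methods, such as the EM algorithm of \citet{RT} or the alternating minimization of \citet{FS}. Two difficulties are classical. There can be several local minima \citep{RT}, and the fitted $D$ is often singular \citep{Jor,vD}. The latter outcome is known as a Heywood case.

The first thing to ask of such a method is that it finds an exact model when there is one. \citet[Section 8]{FS} examine this numerically, on matrices $\hs=AA^\top+\Psi$ with $r$ factors. In the present paper we determine what can stand in the way, and how far it helps to fit more than $r$ factors. We assume only that $\Psi>0$ and that any $r$ rows of $A$ are linearly independent. Nothing is required of the sizes of the loadings or of the eigenvalues of $\hs$.

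The answer ties the two classical difficulties together. For $r\ge2$, spurious local minima can occur for every $k$ from $r$ to $n-2$. But at a spurious minimum all except $O(r^2+r\log\log n)$ of the $k$ factors are accounted for by zeros of $D$. With more factors than this, Heywood cases are the only spurious minima left. For $r\ge9$ both terms of the bound are necessary, including the iterated logarithm.

The closest earlier result that we know is due to \citet{DDK}. They show that the population likelihood of a Gaussian latent tree has a single nontrivial stationary point, and that EM converges to it when there is one latent variable. In our terms this concerns $r=k=1$. Multiple solutions of the likelihood equations of small FA models have been computed by \citet{DSS}, \citet{GPRS} and \citet{FHKT}. The idea that extra columns remove spurious minima comes from low rank optimization. \citet{BVB} prove this for semidefinite programs with generic cost, \citet{WW} show that their rank bound is essentially optimal, and \citet{Zh} treats strongly convex objectives, with a bound that depends on the condition number. \citet{GLM} exclude spurious minima in regularized completion of incoherent matrices. The hypotheses of these results are not available here.

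Sections~\ref{sec:model} and~\ref{sec:problem} contain the model, the problem and the main theorems. Stationary points with nonsingular $D$ are described in Section~\ref{sec:stat}, and Section~\ref{sec:bound} gives the central estimate. Section~\ref{sec:sing} deals with singular $D$, starting from a decomposition of Finesso and Spreij. The consequences for their algorithm are drawn in Section~\ref{sec:algo}. Section~\ref{sec:ex} presents the examples that show optimality. Two perturbation facts and the longer proofs are placed in the Appendix.

\section{The model}\label{sec:model}

Let $\FF(n,r)$ be the set of matrices
\[
\hs=AA^\top+\Psi,\qquad A\in\R^{n\times r},\quad \Psi>0\ \text{diagonal},
\]
such that any $r$ rows of $A$ are linearly independent. Almost every $A$ has this property. We denote the rows of $A$ by $a_m^\top$.

The class is invariant under rescaling of the variables. It is also stable under conditioning. Split the variables into groups of sizes $n_1$ and $n_2$, partition all matrices accordingly, and put $\ts=\hs_{11}-\hs_{12}\hs_{22}^{-1}\hs_{21}$.

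\begin{lemma}\label{lem:cond}
Let $\hs\in\FF(n,r)$ and $\Omega=(I+A_2^\top\Psi_2^{-1}A_2)^{-1}$. Then
\[
\hs_{12}\hs_{22}^{-1}=A_1\Omega A_2^\top\Psi_2^{-1},\qquad \ts=A_1\Omega A_1^\top+\Psi_1\in\FF(n_1,r).
\]
\end{lemma}
\begin{proof}
Both formulas follow from $A_2^\top\hs_{22}^{-1}=\Omega A_2^\top\Psi_2^{-1}$. The rows of $A_1\Omega^{1/2}$ inherit the independence property, which is void if $n_1<r$.
\end{proof}

We write $\Delta(M)$ for the diagonal part of a square matrix, $\one_m$ for the $m$-th unit vector, and $\|\cdot\|$ for the Euclidean norm of a vector or a matrix. In proofs, $C$ and $c$ denote positive constants that may change from line to line. Except in Section~\ref{sec:algo}, they are absolute.

\section{Problem statement}\label{sec:problem}

For $H\in\R^{n\times k}$ and diagonal $D\ge0$ with $\Sigma=HH^\top+D>0$, let
\[
f(H,D)=\ii(\hs\|\Sigma)=\frac12\log\frac{|\Sigma|}{|\hs|}-\frac n2+\frac12\tr(\Sigma^{-1}\hs).
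\]
If $\hs\in\FF(n,r)$ and $k\ge r$, the minimum of $f$ is zero. A local minimum with $f>0$ will be called \emph{spurious}. A local minimum $(H,D)$ is \emph{strict} if $f$ is larger at all nearby points other than the rotations $(HU,D)$, $U$ orthogonal. A pair with $D>0$ is \emph{proper}.

\begin{problem}
Let $n\ge3$ and $1\le r\le k<n$. Decide whether a matrix in $\FF(n,r)$ can have a spurious minimum with $k$ factors, and whether such a minimum can be proper.
\end{problem}

These restrictions on $n,r,k$ apply to all theorems of the paper. The first question has an exact answer.

\begin{theorem}\label{thm:all}
Some $\hs\in\FF(n,r)$ has a spurious minimum if and only if $r\ge2$ and $k\le n-2$. In that case $\hs$ can be chosen to have at least $\binom{n-2}{k}$ strict spurious minima, with different $D$, at all of which $f$ exceeds any prescribed number.
\end{theorem}

The second question is governed by the quantity
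\[
\kappa(n,r)=r^2+r\log\log n .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for every $\hs\in\FF(n,r)$ and every spurious minimum $(H,D)$, at least $k-C_0\kappa(n,r)$ diagonal entries of $D$ are zero. In particular, if $k>C_0\kappa(n,r)$, every proper local minimum satisfies $HH^\top+D=\hs$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_0>0$ such that, if $r\ge9$ and
\[
r\le k\le c_0\min\{n,\kappa(n,r)\},
\]
then some $\hs\in\FF(n,r)$ has a strict spurious minimum that is proper.
\end{theorem}

Theorems~\ref{thm:all} and~\ref{thm:main} are proved in Section~\ref{sec:sing}, and Theorem~\ref{thm:sharp} in Section~\ref{sec:ex}. We have not optimized the constants. We do not know whether the term $\log\log n$ is needed for $2\le r\le8$.

Theorem~\ref{thm:main} uses only first and second derivatives. With $G=\Sigma^{-1}(\Sigma-\hs)\Sigma^{-1}$, the gradients of $f$ with respect to $H$ and $D$ are $GH$ and $\frac12\Delta(G)$. Regard $f$ as a function of $H$ and of the \emph{positive} diagonal entries of $D$, the others being kept at zero. We call $(H,D)$ \emph{stationary} if the gradient of this function vanishes, and a \emph{second order point} if moreover its Hessian is nonnegative definite. Every local minimum is a second order point. Stationarity means $GH=0$ and $\Delta(G)D=0$. It gives $\Sigma-\hs=DGD$ and $\tr(G\Sigma)=0$, and hence
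\begin{equation}\label{eq:stat}
H=\hs\Sigma^{-1}H,\qquad \Delta(\Sigma)=\Delta(\hs),\qquad \tr(\Sigma^{-1}\hs)=n .
\end{equation}
Conversely, the first two of these equations imply stationarity.

\section{Stationary points with nonsingular $D$}\label{sec:stat}

In this section and the next we require only $k<n$, since the results will be applied to $\ts$. After rescaling the variables, a proper pair has $D=I$. Put
\begin{equation}\label{eq:M}
M=\hs-I=E+AA^\top,\qquad E=\Psi-I=\diag(e_1,\dots,e_n).
\end{equation}
Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M$, let $v_1,\dots,v_n$ be orthonormal eigenvectors, and put $\lambda_j=1+\mu_j>0$. Define
\[
P=\sum_{j>k}v_jv_j^\top,\qquad R=\sum_{j>k}\mu_jv_jv_j^\top .
\]
For $x\in\R^n$ write from now on $X=\diag(x)$ and $X_{ij}=v_i^\top Xv_j$, and let
\begin{equation}\label{eq:H}
\cH(x)=\sum_{j,l>k}(1+\mu_j+\mu_l)X_{jl}^2-2\sum_{i\le k<j}\frac{\mu_j\lambda_j}{\mu_i-\mu_j}X_{ij}^2 .
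\end{equation}
Terms with a zero denominator are omitted, here and below. The form $\cH$ is essentially the Hessian of the profile likelihood, see \citet{Cl}. We need a version that allows for ties among the eigenvalues. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:hess}
(a) Let $(H,I)$ be a second order point with $f>0$. The eigenvectors can be chosen so that $HH^\top=M-R$. Then
\[
\Delta(R)=0,\qquad \nu:=\mu_{k+1}>0,\qquad \cH(x)\ge0\quad\text{for all }x,
\]
and $X_{ij}=0$ for all $x$ whenever $i\le k<j$ and $\mu_i=\mu_j$.

(b) Conversely, let $\mu_k>\mu_{k+1}$, $\Delta(R)=0$, $R\ne0$, and let $\cH$ be positive definite. Then $(H,I)$ with $HH^\top=M-R$ is a strict spurious minimum.
\end{lemma}

In case (a), take $x=\one_m$ and use $\sum_{j>k}\mu_jv_j(m)^2=0$ in both sums of \eqref{eq:H}. This gives
\begin{equation}\label{eq:diag}
2\sum_{i\le k<j}\frac{\lambda_i\mu_j^2}{\mu_i(\mu_i-\mu_j)}\,v_i(m)^2v_j(m)^2\le P_{mm}^2\le1 .
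\end{equation}
All terms on the left are nonnegative.

The case of one true factor can be settled at once.

\begin{proposition}\label{prop:one}
If $\hs\in\FF(n,1)$ and $k\ge1$, every proper second order point has $f=0$.
\end{proposition}
\begin{proof}
Suppose that $f>0$. The vector $A$ has no zero entry, so $\mu_1>\max_me_m$ and $v_1$ is proportional to $(\mu_1I-E)^{-1}A$. For $j>k$, Equation~\eqref{eq:M} gives
\[
v_j=(\mu_1-\mu_j)(\mu_1I-E)^{-1}v_j+(A^\top v_j)(\mu_1I-E)^{-1}A .
\]
As $v_j\perp v_1$, we obtain $v_j^\top(\mu_1I-E)^{-1}v_j=1/(\mu_1-\mu_j)$. Since $\Delta(R)=0$,
\[
0=\tr\big(R\,[(\mu_1I-E)^{-1}-\mu_1^{-1}I]\big)=\sum_{j>k}\frac{\mu_j^2}{\mu_1(\mu_1-\mu_j)} .
\]
This contradicts $\nu>0$.
\end{proof}

\section{A bound on the number of factors}\label{sec:bound}

This section is devoted to the following estimate.

\begin{proposition}\label{prop:bound}
Let $n\ge3$. If $\hs\in\FF(n,r)$ has a proper second order point with $k$ factors and $f>0$, then $k\le C_0\kappa(n,r)$, where $C_0\ge1$ is an absolute constant.
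\end{proposition}

We fix such a point, with $k\ge1$, and use the notation of Lemma~\ref{lem:hess}(a). Since $M$ is a perturbation of rank $r$ of a diagonal matrix, one expects most of the fitted factors to lie close to single coordinate axes. We show first that only $O(r^2)$ axes can be used in this way, and then count the remaining factors.

Split the indices $j>k$ into the \emph{regular} and the \emph{exceptional} ones,
\[
\cR=\{j>k:\mu_j\ge-2\nu\},\qquad \cE=\{j:\mu_j<-2\nu\}.
\]

\begin{lemma}\label{lem:few}
(a) At most $2r$ of the $e_m$ are smaller than $-2\nu$, and $|\cE|\le2r$.

(b) Fewer than $r$ columns of $R$ are zero.
\end{lemma}
\begin{proof}
(a) Let $M_-\ge0$ be the negative part of $M$, which is also the negative part of $R$. From $\Delta(R)=0$ we get $(M_-)_{mm}\le\nu$. Suppose that $p$ of the $e_m$ are smaller than $-2\nu$. The vectors supported on these coordinates and annihilated by $A^\top$ form a space of dimension at least $p-r$. Its unit vectors $y$ satisfy $y^\top M_-y\ge-y^\top Ey>2\nu$. Taking the trace of $M_-$ over the $p$ coordinates gives $2\nu(p-r)\le\nu p$. The bound on $|\cE|$ follows from $M\ge E$.

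(b) If $R\one_m=0$, then $0=MR\one_m=RM\one_m=RAa_m$. If this holds for $r$ values of $m$, then $RA=0$. But then $\|R\|^2=\tr(RM)=\tr(RE)=0$.
\end{proof}

\begin{lemma}\label{lem:absorbed}
There is an absolute constant $\eps>0$ such that the set $\cA=\{m:P_{mm}\le\eps\}$ has at most $Cr^2$ elements.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

We call the variables in $\cA$ \emph{absorbed}. The reason behind the lemma is as follows. A change $x$ of their unique variances that leaves $\sum_{m\in\cA}a_ma_m^\top/e_m$ fixed to first order nearly cancels the positive part of $\cH$. What remains is negative in most directions. Only $O(r^2)$ linear conditions are imposed on $x$, so there cannot be many more absorbed variables than that.

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
We measure distances from $\nu$ by
\[
\xi_j=(\mu_j-\nu)/\nu,\qquad \zeta_m=(e_m-\nu)/\nu ,
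\]
and count the indices $i\le k$ according to the size of $\xi_i\ge0$. We first record a consequence of \eqref{eq:diag}. For $0<\delta\le1/4$ let
\[
\cB(\delta)=\Big\{m:\ |\zeta_m|\le\delta,\ \sum_{j:\,|\xi_j|\ge2\delta}v_j(m)^2\ge\eps/2\Big\}.
\]
By Lemma~\ref{lem:res}, $|\cB(\delta)|\le Cr$. If $|\zeta_m|\le\delta$ and $m\notin\cA\cup\cB(\delta)$, the sum of $v_j(m)^2$ over $j>k$ with $|\xi_j|<2\delta$ is at least $\eps/2$. For these $j$ and for $i\le k$ with $\xi_i\le\delta$, the coefficient in \eqref{eq:diag} is at least $1/(24\delta)$, unless $\mu_i=\mu_j$, in which case $v_i(m)v_j(m)=0$. Hence
\begin{equation}\label{eq:spread}
\sum_{i\le k:\ \xi_i\le\delta}v_i(m)^2\le C\delta\qquad\text{if }|\zeta_m|\le\delta\text{ and }m\notin\cA\cup\cB(\delta).
\end{equation}
Put $b_0=(C_1k)^{-4}$, with $C_1$ a large absolute constant, and $b_{l+1}=b_l^{5/4}$. Let $L$ be the first index with $b_L\le1/n$. Then $L\le1+5\log\log n$.

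\emph{Large distances.} A variable outside $\cA$ has $\sum_{j>k}v_j(m)^2>\eps$. For any $t>0$, at most $Cr$ such variables have $\zeta_m\in[t,2t]$. This follows from Lemma~\ref{lem:res} with centre $\nu(1+3t/2)$ and radius $\nu t/2$. At most $Cr$ of them have $e_m\ge4\nu$, by the same lemma with centre $0$ and radius $2\nu$, together with $|\cE|\le2r$. Weyl's inequalities now give
\begin{equation}\label{eq:count1}
\#\{i:\xi_i\ge b_0\}\le r+\#\{m:\zeta_m\ge b_0\}\le|\cA|+Cr\log(2k).
\end{equation}

\emph{Intermediate distances.} Let $0<b\le b_0$, $a=b^{5/4}$ and $\delta=4b^{3/4}$. We claim that
\begin{equation}\label{eq:window}
\#\{i:a\le\xi_i\le b\}\le r+|\cB(\delta)|+\#\{m\in\cA:a/2\le\zeta_m\le\delta\}.
\end{equation}
Otherwise the span of these $v_i$ contains a unit vector $y$ that satisfies $A^\top y=0$ and vanishes on the two sets of coordinates on the right. Then $My=Ey$, so
\[
\sum_m\zeta_my_m^2\ge a,\qquad \sum_m\zeta_m^2y_m^2\le b^2 .
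\]
In the first sum, the coordinates with $\zeta_m<a/2$ contribute at most $a/2$. Those with $\zeta_m>\delta$ contribute at most $b^2/\delta=a/4$. There are at most $k$ other coordinates, because $M\ge E$. By \eqref{eq:spread}, each contributes at most $C\delta^2$. Their total is at most $Ckb^{3/2}$, which is less than $a/4$ if $C_1$ is large. This contradiction proves \eqref{eq:window}.

Apply \eqref{eq:window} to $b=b_0,\dots,b_{L-1}$. The interval $[a/2,\delta]$ is contained in $[b^2,b^{1/2}]$, and no point lies in more than eight of the latter intervals. Therefore
\begin{equation}\label{eq:count2}
\#\{i:b_L\le\xi_i<b_0\}\le8|\cA|+CrL .
\end{equation}

\emph{Small distances.} The number of $i\le k$ with $\xi_i<b_L$ is the sum of $v_i(m)^2$ over these $i$ and all $m$. The coordinates with $|\zeta_m|\ge2b_L$ contribute at most $Cr$, by Lemma~\ref{lem:res}. Those in $\cA\cup\cB(2b_L)$ contribute at most $|\cA|+Cr$. The others contribute at most $Cnb_L\le C$, by \eqref{eq:spread}.

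Adding this to \eqref{eq:count1} and \eqref{eq:count2}, and using Lemma~\ref{lem:absorbed}, we find
\[
k\le C\big(r^2+r\log(2k)+r\log\log n\big).
\]
The middle term on the right is at most $k/2+C'r^2$ for another absolute constant $C'$. The result follows.
\end{proof}

\section{Singular $D$}\label{sec:sing}

\subsection{Reduction to the proper case}

Let $D=\diag(D_1,0)$, with $D_1>0$ and a zero block of size $n_2$. Since $\Sigma>0$, we have $n_2\le k$, and after a rotation
\begin{equation}\label{eq:block}
H=\begin{pmatrix}H_{11}&H_{12}\\0&H_{22}\end{pmatrix},
\end{equation}
where $H_{22}$ is invertible and $H_{11}$ has $k-n_2$ columns. Put $K=\hs_{12}\hs_{22}^{-1}-H_{12}H_{22}^{-1}$ and $\Sigma_1=H_{11}H_{11}^\top+D_1$. \citet[Lemma 7.5]{FS} prove the decomposition
\begin{equation}\label{eq:dec}
f(H,D)=\ii(\ts\|\Sigma_1)+\ii(\hs_{22}\|H_{22}H_{22}^\top)+\tfrac12\tr(\hs_{22}K^\top\Sigma_1^{-1}K).
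\end{equation}
Use $(H_{11},D_1,H_{22},K)$ as coordinates. At a stationary point, $K=0$ and $H_{22}H_{22}^\top=\hs_{22}$. The \emph{reduced pair} $(H_{11},D_1)$ is then a proper stationary point for $\ts$, with the same divergence. It is a second order point if $(H,D)$ is one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(H,D)$ be any second order point with $f>0$. By Lemma~\ref{lem:cond}, Proposition~\ref{prop:bound} applies to the reduced pair and gives $k-n_2\le C_0\kappa(n,r)$. If $n_1\le2$, this inequality holds because $k-n_2<n_1$.
\end{proof}

Since only second order conditions were used, the theorem carries over, in approximate form, to covariance matrices of large samples.

\begin{corollary}
Let $\hs\in\FF(n,r)$ and $\eta>0$. If $S$ is sufficiently close to $\hs$, then at every local minimum of $\ii(S\|HH^\top+D)$ either the divergence is less than $\eta$, or at least $k-C_0\kappa(n,r)$ diagonal entries of $D$ are less than $\eta$.
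\end{corollary}
\begin{proof}
Otherwise take a sequence of counterexamples with $S\to\hs$. By \eqref{eq:stat} they are bounded and satisfy $\Sigma\ge S/n$. A limit point is a second order point for $\hs$, with $f\ge\eta$ and fewer than $k-C_0\kappa(n,r)$ zeros in $D$. This has just been excluded.
\end{proof}

\subsection{Minima with $k$ zeros}

If $n_2=k$, the block $H_{11}$ is empty. By \eqref{eq:dec}, the minimizer of $f$ under the constraint $D_2=0$ is then unique up to rotation, and has $D_1=\Delta(\ts)$. This is the explicit solution of \citet[Remark 7.7]{FS}. We ask whether it remains a minimum when the constraint is dropped.

At this solution, $\hs-\Sigma$ vanishes outside its upper left block $\widetilde R=\ts-D_1$. The first block row of $\Sigma^{-1}$ is $D_1^{-1}(I,\,-\hs_{12}\hs_{22}^{-1})$. Let $\beta_m$ be the column of $\hs_{12}\hs_{22}^{-1}$ that belongs to a variable $m$ of the second group. Then
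\begin{equation}\label{eq:slope}
\frac{\partial f}{\partial D_{mm}}=-\frac12\,\beta_m^\top D_1^{-1}\widetilde RD_1^{-1}\beta_m .
\end{equation}
If these $k$ derivatives are positive, they remain so in a neighbourhood, and the explicit solution is a strict local minimum.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $k=n-1$. For the reduced pair of a spurious minimum, the matrix $R$ of Lemma~\ref{lem:hess}(a) would have rank one and trace zero, which is impossible.

Let $r=1$ and $k\le n-2$. By Proposition~\ref{prop:one}, a spurious minimum has $n_2=k$, so it is an explicit solution. By Lemma~\ref{lem:cond}, $\beta_m$ is a nonzero multiple of $A_1$, and $\widetilde R$ is a positive multiple of the off-diagonal part of $A_1A_1^\top$. The derivative \eqref{eq:slope} is thus negative, a contradiction.

Now let $r\ge2$ and $k\le n-2$. Take $\Psi=I$, a number $t>1$, and the rows
\[
a_1^\top=(t,1),\qquad a_2^\top=(t,-1),\qquad a_m^\top=(0,\eta)\quad(m\ge3).
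\]
Let the second group be any $k$ variables among $3,\dots,n$. Lemma~\ref{lem:cond} gives $\beta_m=\eta(1+k\eta^2)^{-1}(1,-1,\eta,\dots,\eta)^\top$. At the explicit solution we find, as $\eta\to0$,
\[
\eta^{-2}\frac{\partial f}{\partial D_{mm}}\to\frac{t^2-1}{(t^2+2)^2}>0,\qquad
f\to-\frac12\log\Big(1-\frac{(t^2-1)^2}{(t^2+2)^2}\Big).
\]
Choose $t$ large and then $\eta$ small. All $\binom{n-2}{k}$ explicit solutions are then strict local minima with large divergence. Finally, add $r-2$ zero columns to $A$ and perturb it so that any $r$ rows are independent. The finitely many strict inequalities are preserved.
\end{proof}

\section{Alternating minimization algorithm}\label{sec:algo}

We now consider Algorithm 5.1 of \citet{FS}.

\begin{algorithm}\label{algo}
Start from $(H_0,D_0)$ with $D_0>0$. With $\Sigma_t=H_tH_t^\top+D_t$ and the symmetric square root, put
\begin{align*}
B_t&=I-H_t^\top\Sigma_t^{-1}(\Sigma_t-\hs)\Sigma_t^{-1}H_t,\\
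H_{t+1}&=\hs\Sigma_t^{-1}H_tB_t^{-1/2},\qquad D_{t+1}=\Delta(\hs-H_{t+1}H_{t+1}^\top).
\end{align*}
\end{algorithm}

Write $\theta_t=(H_t,D_t)$ and $\theta_{t+1}=\Phi(\theta_t)$. By Remark 4.8 and Proposition 5.4 of that paper, the iterates are proper and bounded, and
\begin{equation}\label{eq:decrease}
f(\theta_t)-f(\theta_{t+1})\ge
\ii\left(\begin{pmatrix}\Sigma_{t+1}&H_{t+1}B_t^{1/2}\\B_t^{1/2}H_{t+1}^\top&B_t\end{pmatrix}\Big\|\begin{pmatrix}\Sigma_t&H_t\\H_t^\top&I\end{pmatrix}\right).
\end{equation}
By \eqref{eq:stat}, stationary points are fixed points of $\Phi$, with $B_t=I$.

\begin{theorem}\label{thm:algo}
Let $\hs\in\FF(n,r)$. For Lebesgue almost every initial value of Algorithm~\ref{algo} the following hold.

(a) If the iterates converge, their limit either is an exact fit or has at least $k-C_0\kappa(n,r)$ zeros on the diagonal of $D$.

(b) If $k>C_0\kappa(n,r)$, then either $f(\theta_t)\to0$ or the smallest diagonal entry of $D_t$ tends to zero.
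\end{theorem}

The proof combines Proposition~\ref{prop:bound} with two known arguments, the avoidance of unstable fixed points as in \citet{Lee} and the use of the {\L}ojasiewicz inequality as in \citet{AMA}.

\begin{proof}
Let $s_t$ be the distance between the two block matrices in \eqref{eq:decrease}. As long as $\theta_t$ lies in a fixed compact set of proper pairs,
\begin{equation}\label{eq:descent}
f(\theta_t)-f(\theta_{t+1})\ge cs_t^2,\qquad \|\theta_{t+1}-\theta_t\|+\|\nabla f(\theta_t)\|\le Cs_t .
\end{equation}
Indeed, both block matrices then lie in a compact set of positive definite matrices, and they determine $\theta_{t+1}$ and $\theta_t$ through the same smooth map. For the gradient, use $G_tH_t=\Sigma_t^{-1}(H_t-H_{t+1}B_t^{1/2})$ and $\Delta(D_tG_tD_t)=\Delta(\Sigma_t-\Sigma_{t+1})+O(\|G_tH_t\|)$.

(a) Let $\theta_t\to\theta^*$. The limit has $\Sigma>0$, since $f$ decreases. The right side of \eqref{eq:decrease} is at least $\ii(B_t\|I)$, so $B_t\to I$ and $\theta^*$ is stationary. Suppose that $\theta^*$ violates (a). By Proposition~\ref{prop:bound}, the Hessian at its reduced pair has a negative eigenvalue. We claim that $\Phi'(\theta^*)$ has spectral radius greater than one.

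First let $\theta^*$ be proper, with Hessian $Q$, and put $J=\Phi'(\theta^*)$. Expanding \eqref{eq:descent} to second order gives $J^\top QJ\le Q-cQ^2$, and $Q-cQ^2\le(1+c')Q$ for some $c'>0$. If $y^\top Qy<0$, it follows that $(J^ty)^\top QJ^ty$ tends to $-\infty$ geometrically. This proves the claim. If $\theta^*$ is not proper, $\Phi$ is still analytic in a full neighbourhood of it, and commutes with rotations. The pairs \eqref{eq:block} with $D_2=0$, $K=0$ and $H_{22}$ fixed at its limiting value form an invariant manifold, on which $\Phi$ acts as Algorithm~\ref{algo} for $\ts$. To see this, subtract from the first group of variables its regression on the second. This leaves $D$ unchanged and makes $\hs$ and $H$ block diagonal. The claim thus follows from the proper case.

For $t\ge1$ we have $D_t=\Delta(\hs-H_tH_t^\top)$. So the algorithm iterates an analytic map $\varphi$ of the convex open set $\{H:\Delta(\hs-HH^\top)>0\}$ into itself, and $\varphi'(H^*)$ has the same nonzero eigenvalues as $\Phi'(\theta^*)$. Split $\R^{n\times k}$ into the expanding spectral subspace of $\varphi'(H^*)$ and its invariant complement, with adapted norms. In a small open ball around $H^*$, if the expanding component of the difference of two orbits dominates the other component, it continues to do so and grows geometrically. The points whose orbits never leave the ball therefore lie on a Lipschitz graph over the complement, which is a null set. Countably many such balls cover all the limits that violate (a).

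It remains to see that preimages of null sets under $\varphi$, and under $(H_0,D_0)\mapsto H_1$, are null. Both maps are analytic on connected open sets. At $H=0$ their derivative with respect to $H$ is left multiplication by the invertible matrix $\hs D^{-1}$. Hence they are submersions outside a closed null set, which suffices.

(b) If the smallest entry of $D_t$ does not tend to zero, there is a proper cluster point $\theta^*$, and $f(\theta_t)\downarrow f^*=f(\theta^*)$. Near $\theta^*$ the {\L}ojasiewicz inequality $\|\nabla f\|\ge c|f-f^*|^{1-\alpha}$ holds, for some $\alpha\in(0,1)$. Together with \eqref{eq:descent} it gives, for $\theta_t$ near $\theta^*$,
\[
\|\theta_{t+1}-\theta_t\|\le C\big[(f(\theta_t)-f^*)^\alpha-(f(\theta_{t+1})-f^*)^\alpha\big].
\]
Summing, we see that an orbit which comes close enough to $\theta^*$ stays near it and has finite length. So $\theta_t\to\theta^*$, and (a) gives $f^*=0$.
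\end{proof}

\begin{remark}
Every strict spurious minimum traps an open set of initial values. Let $\rho$ denote the distance from the set of its rotations, and let $f^*$ be its value. Choose $\rho_2>\rho_1>0$ such that $f>f^*$ on $\{0<\rho\le\rho_2\}$ and $\Phi$ maps $\{\rho\le\rho_1\}$ into $\{\rho\le\rho_2\}$. The proper pairs with $\rho<\rho_1$ and $f<\min\{f:\rho_1\le\rho\le\rho_2\}$ form a nonempty invariant open set, on which $f\ge f^*$. By Theorem~\ref{thm:all}, the second alternative in (b) therefore cannot be dropped when $r\ge2$ and $k\le n-2$. By Theorem~\ref{thm:sharp}, the conclusion of (b) can fail throughout the range of that theorem.
\end{remark}

\section{Examples of proper spurious minima}\label{sec:ex}

For any symmetric $M$ with $\mu_k>\mu_{k+1}$, define $P$ and $R$ as in Section~\ref{sec:stat}, and put
\begin{equation}\label{eq:H0}
\cH_0(x)=\|PXP\|^2-2\sum_{i\le k<j}\frac{\mu_j}{\mu_i-\mu_j}X_{ij}^2 .
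\end{equation}
We call $M$ \emph{$k$-stable} if $\Delta(R)=0$, $R\ne0$ and $\cH_0$ is positive definite.

\begin{lemma}\label{lem:stable}
Suppose that a $k$-stable matrix of size at most $n$ is the sum of a diagonal matrix and a nonnegative definite matrix of rank at most $r$. Then some $\hs\in\FF(n,r)$ has a proper strict spurious minimum with $k$ factors.
\end{lemma}
\begin{proof}
Adding zero rows and columns preserves stability, so we may write $M=E+AA^\top$ with $A\in\R^{n\times r}$. Perturb $A$ so that any $r$ rows are independent. By Lemma~\ref{lem:pert} and the implicit function theorem, a small change of $E$ restores stability. Now take $\hs=I+\eta M$. For small $\eta>0$ we have $I+\eta E>0$, and the form \eqref{eq:H} of $\eta M$ tends to $\cH_0$ as $\eta\to0$. Apply Lemma~\ref{lem:hess}(b).
\end{proof}

\subsection{The quadratic term}

\begin{proposition}\label{prop:quad}
If $r\le k\le(r-1)(r-2)/2$ and $n\ge k+r+1$, then some $\hs\in\FF(n,r)$ has a proper strict spurious minimum with $k$ factors.
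\end{proposition}
\begin{proof}
Put $p=r-1$. Let the rows of $V\in\R^{(p+k)\times p}$ be the $p$ unit vectors, followed by $k$ different sums of two distinct unit vectors. Then $V^\top XV=0$ forces $x=0$. Take $E_0=\diag(-tI_p,I_k)$, with $t$ so large that $V^\top E_0V<0$, and let
\[
M_0=E_0-E_0V(V^\top E_0V)^{-1}V^\top E_0 .
\]
The matrix $M_0-E_0$ is nonnegative definite of rank $p$, and $M_0V=0$. So $M_0$ has $k$ eigenvalues not smaller than $1$, and its kernel is the range of $V$. Let
\[
M=M_0\oplus\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
This is a diagonal matrix plus a nonnegative definite matrix of rank $r$. Its $R$ consists of the second block alone. The second sum in \eqref{eq:H0} vanishes, and $PXP=0$ only for $x=0$. Hence $M$ is $k$-stable, and Lemma~\ref{lem:stable} applies.
\end{proof}

\subsection{The iterated logarithm}

A single true factor can support many fitted ones, if it acts on groups of variables at widely separated scales. It is convenient to allow at first two terms of the wrong sign, and to remove them afterwards. Both of the following lemmas are proved in Appendix~\ref{app:proofs}.

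\begin{lemma}\label{lem:scales}
Let $\ell_1,\dots,\ell_q$ be positive integers. There is an $(\ell_1+\dots+\ell_q)$-stable matrix of size at most $\sum_p\exp(\exp(C\ell_p))$ of the form
\[
E+\Theta-yy^\top-\tilde y\tilde y^\top,
\]
where $E$ is diagonal and $\Theta\ge0$ has rank $q$.
\end{lemma}

\begin{lemma}\label{lem:sign}
Let $E+\Theta-yy^\top$ be $k$-stable, with $E$ diagonal and $\Theta$ symmetric. Then there is a $(k+1)$-stable matrix $E'+(0_3\oplus\Theta)+\Theta'$, with three more rows, where $E'$ is diagonal and $\Theta'\ge0$ has rank at most $4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $c_0\le1/6$. If $k\le(r-1)(r-2)/2$, Proposition~\ref{prop:quad} applies. Otherwise $k\ge r^2/3$, and the hypothesis gives $k/r\le2c_0\log\log n$. Write $k-2$ as a sum of $q=r-8$ positive integers, none larger than $10k/r$. Apply Lemma~\ref{lem:scales}, and then Lemma~\ref{lem:sign} twice. The result is a $k$-stable matrix that is diagonal plus nonnegative definite of rank at most $r$. Since $q\le3k/r$, its size is at most $\exp(\exp(Ck/r))$. This is at most $n$ if $c_0$ is small, and Lemma~\ref{lem:stable} completes the proof.
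\end{proof}

\appendix
\section{Perturbation of symmetric matrices}

Both facts below are standard consequences of resolvent calculus.

\begin{lemma}\label{lem:res}
Let $M$ be symmetric with orthonormal eigenpairs $(\mu_j,v_j)$, let $E=\diag(e_m)$, and let $M-E$ have rank at most $r$. For a centre $a\in\R$ and a radius $\delta>0$ put $\phi(t)=\delta/(t-a-\mathrm i\delta)$. Then
\[
\sum_{j,m}v_j(m)^2|\phi(\mu_j)-\phi(e_m)|^2\le4r .
\]
In particular, consider the pairs $(j,m)$ for which one of $\mu_j,e_m$ is at distance at most $\delta$ from $a$, and the other at distance at least $2\delta$. The sum of $v_j(m)^2$ over these pairs is at most $64r$.
\end{lemma}
\begin{proof}
The double sum equals $\|\phi(M)-\phi(E)\|^2$. By the resolvent identity this matrix has rank at most $r$, and its operator norm is at most $2$. For the pairs in question, $|\phi(\mu_j)-\phi(e_m)|\ge1/\sqrt2-1/\sqrt5>1/4$.
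\end{proof}

\begin{lemma}\label{lem:pert}
If $\mu_k(M)>\mu_{k+1}(M)$, the function $F_M(x)=\frac12\sum_{j>k}\mu_j(M-X)^2$ is jointly analytic near $(M,0)$. At $x=0$ its gradient is the diagonal of $-R$ and its Hessian form is $\cH_0$.
\end{lemma}
\begin{proof}
For a circle $\Gamma$ that encloses exactly the $n-k$ smallest eigenvalues,
\begin{equation}\label{eq:contour}
F_M(x)=\frac1{4\pi\mathrm i}\oint_\Gamma z^2\tr(zI-M+X)^{-1}\,dz .
\end{equation}
Expand the resolvent to second order in $X$ and take residues.
\end{proof}

\section{Proofs of the technical lemmas}\label{app:proofs}

\noindent\textsc{Proof of Lemma~\ref{lem:hess}.} \emph{Second order conditions.}
For $D=I$, the first equation of \eqref{eq:stat} reads $MH=H(H^\top H)$. After a rotation, the nonzero columns of $H$ are therefore $\sqrt{\mu_i}\,v_i$, for some set of orthonormal eigenvectors. For the moment, let $j$ and $l$ run over the remaining eigenvectors, and let $R=\hs-\Sigma=\sum_j\mu_jv_jv_j^\top$. Then $G=-R$, so $\Delta(R)=0$. As $R\ne0$, some $\mu_j$ is positive.

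Along the line $(H+tZ,I+tX)$, put $\dot\Sigma=ZH^\top+HZ^\top+X$. At $t=0$,
\[
2f''=\tr\big(\Sigma^{-1}\dot\Sigma\Sigma^{-1}\dot\Sigma(2\Sigma^{-1}\hs-I)\big)-2\tr(RZZ^\top).
\]
If $H$ had a zero column, moving it along a $v_j$ with $\mu_j>0$ would give $f''<0$. So there are $k$ nonzero columns. Let $Z_{ji}$ be the component along $v_j$ of the $i$-th column of $Z$. In the basis of eigenvectors,
\[
2f''=\sum_{i,i'}\frac{\dot\Sigma_{ii'}^2}{\lambda_i\lambda_{i'}}
+2\sum_{i,j}\Big[\frac{\lambda_j}{\lambda_i}\big(\sqrt{\mu_i}Z_{ji}+X_{ij}\big)^2-\mu_jZ_{ji}^2\Big]
+\sum_{j,l}(1+\mu_j+\mu_l)X_{jl}^2 .
\]
The first sum can be made zero by the choice of the components of $Z$ in the range of $H$, which appear nowhere else. In the bracket, $Z_{ji}^2$ has coefficient $(\mu_i-\mu_j)/\lambda_i$. Hence $\mu_i\ge\mu_j$, and $H$ uses the $k$ largest eigenvalues. If $\mu_i=\mu_j$, the bracket is affine in $Z_{ji}$, which forces $X_{ij}=0$. Otherwise its minimum is $-\mu_j\lambda_jX_{ij}^2/(\mu_i-\mu_j)$. Thus $\min_Z2f''=\cH(x)$, which proves (a).

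In case (b), $\mu_{k+1}>0$ and the point is stationary. The same formula shows that $f''\ge0$, with equality only if $x=0$ and $ZH^\top+HZ^\top=0$. These are the directions tangent to the rotations of $H$, so the minimum is strict. \hfill$\square$

\medskip
\noindent\textsc{Proof of Lemma~\ref{lem:absorbed}.} \emph{The number of absorbed variables.}
We take $\eps$ small and fix it in Step 4. Until then, $C$ does not depend on $\eps$.

\emph{Step 1: discarding $O(r)$ variables.} Let $\phi(t)=\nu/(t-\mathrm i\nu)$, and let $J$ be the set of $m\in\cA$ with
\[
\sum_jv_j(m)^2|\phi(\mu_j)-\phi(e_m)|^2\le\eps^2,\qquad e_m\ge-2\nu,\qquad R\one_m\ne0 .
\]
By Lemmas~\ref{lem:res} and~\ref{lem:few}, $|\cA\setminus J|\le4r/\eps^2+3r$.

Let $m\in J$. Some $i\le k$ has $|\phi(\mu_i)-\phi(e_m)|\le2\eps$. Since $|\phi(\mu_i)|\le1/\sqrt2$, we get $|e_m|\ge\nu/1.1$. Now $\phi(t)=\tau/(1-\mathrm i\tau)$ with $\tau=\nu/t$, so $|\nu/\mu_i-\nu/e_m|\le3|\phi(\mu_i)-\phi(e_m)|$ for all $i\le k$. This excludes $e_m<0$, which would mean $\nu/e_m\le-1/2$. Therefore
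\begin{equation}\label{eq:J}
e_m\ge\frac{\nu}{1.1},\qquad \sum_{i\le k}v_i(m)^2\Big|\frac\nu{\mu_i}-\frac\nu{e_m}\Big|\le3\eps .
\end{equation}
Moreover $s_m:=\sum_{j\in\cR}\mu_j^2v_j(m)^2$ is positive. Otherwise $R_{mm}=0$ would force $v_j(m)=0$ for $j\in\cE$ as well, and then $R\one_m=0$. On the vectors $x$ supported in $J$ we use the positive definite form
\[
\cN(x)=\sum_{m\in J}\frac{(1+e_m)s_m}{e_m^2}\,x_m^2 .
\]

\emph{Step 2: linear conditions.} For $x$ supported in $J$, let $T$ and $U$ be the diagonal matrices with entries $x_m/e_m$ and $x_m/e_m^2$ on $J$, and zero elsewhere. For $j\in\cE$, let $y_j$ have entries $x_mv_j(m)/(e_m-\mu_j)$ on $J$, and zero elsewhere. We impose
\begin{equation}\label{eq:constraints}
A^\top UA=0,\qquad A^\top y_j=0\quad(j\in\cE).
\end{equation}
These are at most $3r^2$ linear conditions on $x$. Assume that they hold, and write $g_j=\mu_j\lambda_j$.

For $j\in\cE$ we have $(M-\mu_jI)y_j=Xv_j$. Hence $X_{ij}=0$ if $\mu_i=\mu_j$, and $\sum_iX_{ij}^2/(\mu_i-\mu_j)=y_j^\top Xv_j$, where $i$ runs over all indices. In the terms of the first sum of \eqref{eq:H} that have an exceptional index, substitute $1+\mu_j+\mu_l=(g_j-g_l)/(\mu_j-\mu_l)$. This gives
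\begin{equation}\label{eq:H2}
\cH(x)=\sum_{j,l\in\cR}(1+\mu_j+\mu_l)X_{jl}^2
-2\sum_{j\in\cR}\sum_{i\notin\cR}\frac{g_jX_{ij}^2}{\mu_i-\mu_j}
-2\sum_{j\in\cE}g_j\,y_j^\top Xv_j .
\end{equation}

For $j\in\cR$ put $w_j=(T-\mu_jU)v_j$ and $u_j=(2T-\mu_jU)v_j$. Since $(E-\mu_jI)v_j=-AA^\top v_j$, we have $w_j=-UAA^\top v_j$, so that $A^\top w_j=0$. Consequently
\[
(M-\mu_jI)w_j+\mu_ju_j=U\big[(E-\mu_jI)^2+\mu_j(2E-\mu_jI)\big]v_j=Xv_j .
\]
With $w_{ij}=v_i^\top w_j$ and $u_{ij}=v_i^\top u_j$, this says that $X_{ij}=(\mu_i-\mu_j)w_{ij}+\mu_ju_{ij}$. We use this in two ways. For $j,l\in\cR$, it shows that $X_{lj}$ equals
\[
\widetilde X_{lj}:=(\mu_l+\mu_j)\,v_l^\top Tv_j-\mu_l\mu_j\,v_l^\top Uv_j .
\]
For $j\in\cR$ and $i\notin\cR$, it gives
\begin{equation}\label{eq:square}
\frac{X_{ij}^2}{\mu_i-\mu_j}=w_{ij}X_{ij}+\mu_jw_{ij}u_{ij}+\frac{\mu_j^2u_{ij}^2}{\mu_i-\mu_j}.
\end{equation}
A tie occurs only if $\mu_i=\mu_j=\nu$. Then $X_{ij}=u_{ij}=0$, and all terms vanish.

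\emph{Step 3: a majorant of $\cH$.} Let $\chi(t)=t/(1-t)$ for $t\le2/3$, and $\chi(t)=2$ for $t\ge2/3$. This function is bounded and Lipschitz. For $j\in\cR$ and $i\notin\cR$ without a tie we have $\mu_j/\mu_i<1$, so $\mu_j/(\mu_i-\mu_j)\ge\chi(\mu_j/\mu_i)$. Insert \eqref{eq:square} in \eqref{eq:H2}, and write
\[
\sum_{i\notin\cR}w_{ij}X_{ij}=w_j^\top Xv_j-\sum_{l\in\cR}w_{lj}\widetilde X_{lj}.
\]
The terms $w_j^\top Xv_j$ and $y_j^\top Xv_j$ are diagonal in $x$. Subtracting $R_{mm}/e_m=0$, we see that their joint coefficient of $-2x_m^2$ is
\[
\sum_{j\in\cR}\frac{\mu_j^2(e_m-\lambda_j)}{e_m^2}v_j(m)^2+\sum_{j\in\cE}\frac{\mu_j^2(1+e_m)}{e_m(e_m-\mu_j)}v_j(m)^2 .
\]
The last sum is nonnegative. Under \eqref{eq:constraints} we thus have $\cH(x)\le\cQ(x)$, where
\begin{align*}
\cQ(x)={}&\sum_{j,l\in\cR}\Big[(1+\mu_j+\mu_l)\widetilde X_{lj}^2+2\lambda_j\mu_jw_{lj}\widetilde X_{lj}\Big]\\
&-2\sum_{m\in J}\frac{x_m^2}{e_m^2}\sum_{j\in\cR}\mu_j^2(e_m-\lambda_j)v_j(m)^2
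-2\sum_{j\in\cR}\lambda_j\mu_j^2\sum_{i\notin\cR}\Big[w_{ij}u_{ij}+\chi(\mu_j/\mu_i)u_{ij}^2\Big].
\end{align*}
This formula defines a quadratic form on \emph{all} $x$ supported in $J$, and we now study it without the conditions \eqref{eq:constraints}.

\emph{Step 4: the form $\cQ$ has many negative directions.} For $j\in\cR$ and $m\in J$ we have $|\mu_j|\le2\nu\le3e_m$. Hence
\[
(1+\nu)\Big[\sum_{j\in\cR}\mu_j^2\big(\|w_j\|^2+\|u_j\|^2\big)+\sum_{j,l\in\cR}\widetilde X_{lj}^2\Big]\le C\cN(x),
\]
and the Cauchy--Schwarz inequality gives $|\cQ(x)|\le C\cN(x)$.

Next take $x=\one_m$, and put $t_j=\mu_j/e_m\in[-3,1.1]$ for $j\in\cR$. Then
\[
w_{ij}=\frac{1-t_j}{e_m}v_i(m)v_j(m),\qquad u_{ij}=\frac{2-t_j}{e_m}v_i(m)v_j(m),
\]
and $|\widetilde X_{lj}|\le C(|\mu_l|+|\mu_j|)|v_l(m)v_j(m)|/e_m$. The first line of $\cQ$ is therefore at most $CP_{mm}\cN(\one_m)\le C\eps\cN(\one_m)$. In the last sum we may replace $\chi(\mu_j/\mu_i)$ by $\chi(t_j)$, and $\sum_{i\notin\cR}v_i(m)^2$ by $1$. By \eqref{eq:J} and $P_{mm}\le\eps$, the error is again at most $C\eps\cN(\one_m)$. Thus
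\[
\cQ(\one_m)\le-\frac2{e_m^2}\sum_{j\in\cR}\mu_j^2v_j(m)^2\big[e_m+\lambda_jh(t_j)\big]+C\eps\cN(\one_m),
\]
where $h(t)=(1-t)(2-t)+\chi(t)(2-t)^2-1$. For $t\le2/3$ one has $h(t)=1/(1-t)$. On $[2/3,1.1]$ the function $h$ decreases to $h(1.1)=0.53$. So $h(t_j)\ge1/4$. Since $\lambda_j>0$ and $\lambda_j\ge1-3e_m$, the bracket is at least $(1+e_m)/4$. We fix $\eps$ so small that
\[
\cQ(\one_m)\le-\tfrac14\cN(\one_m)\qquad(m\in J).
\]
Relative to the diagonal form $\cN$, the form $\cQ$ has trace at most $-|J|/4$ and eigenvalues not smaller than $-C$. It therefore has at least $|J|/(4C)$ negative eigenvalues. On the subspace \eqref{eq:constraints}, however, $\cQ\ge\cH\ge0$. Hence $|J|/(4C)\le3r^2$. \hfill$\square$

\medskip
\noindent\textsc{Proof of Lemma~\ref{lem:scales}.} \emph{Separated scales.}
First let $q=1$ and $\ell=\ell_1$. Put $\eta=c\,\ell^{-3}$, with $c$ small, and
\[
s_1=\eta,\qquad t_l=s_l^3,\qquad s_{l+1}=t_l^3 .
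\]
Let $N$ be the smallest even integer not less than $100\ell/s_\ell$. For each $l\le\ell$, take a block of $N$ coordinates with $e_m=-s_l$ and $a_m=\sqrt{2s_l/N}$, and a single coordinate $m_l$ with $e_{m_l}=t_l$ and $a_{m_l}=\sqrt{2t_l}$. Let $M_0=\diag(e_m)+aa^\top$. Its size is $\ell(N+1)\le\exp(\exp(C\ell))$, and its operator norm is at most $1/4$.

Vectors that are supported on one block and sum to zero are eigenvectors, with eigenvalue $-s_l$. The other $2\ell$ eigenvalues are the roots of
\[
\psi(z):=\sum_l\Big(\frac{2s_l}{z+s_l}+\frac{2t_l}{z-t_l}\Big)=1 .
\]
Their eigenvectors have entries proportional to $a_m/(z-e_m)$. On $[s_i/2,2s_i]$ one has $\psi(z)=2s_i/(z+s_i)+O(\ell\eta^2)$, so this interval contains a root $\gamma_i$. As $\psi$ decreases between its poles and $\psi(0)=0$, all other roots are negative. Let $v_i$ be the unit eigenvector for $\gamma_i$, and put $P=I-\sum_{i\le\ell}v_iv_i^\top$.

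The $v_i$ are constant on blocks, so $1-P_{mm}\le1/N$ on every block. Comparing $v_i(m_l)^2$ with the squared norm of $v_i$ on the $i$-th block, we find
\begin{equation}\label{eq:single}
v_i(m_l)^2\le\frac{9s_it_l}{(\gamma_i-t_l)^2}\le
\begin{cases}Ct_l/s_i,&i\le l,\\ Cs_i/t_l,&i>l.\end{cases}
\end{equation}
In particular $\sum_l(1-P_{m_lm_l})\le1/8$.

For $\gamma\ge0$, let $W(\gamma)$ be the inverse of $\gamma I-M_0$ on the range of $P$, extended by zero. Then $0\le W(\gamma_i)\le W(0)$ and $W(\gamma_i)\le I/\gamma_i$. Since $\psi(0)=0$, the Sherman--Morrison formula gives $(M_0^{-1})_{m_lm_l}=-1/t_l$. Hence
\[
W(0)_{m_lm_l}=\frac1{t_l}+\sum_i\frac{v_i(m_l)^2}{\gamma_i}\le\frac{C\ell}{t_l}.
\]
Use the bound $I/\gamma_i$ for $i\le l$, and the bound $W(0)$ for $i>l$. With \eqref{eq:single}, both give $v_i(m_l)^2W(\gamma_i)_{m_lm_l}\le C\ell\eta$. Splitting $x$ into its parts on the blocks and on the single coordinates, we obtain
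\begin{equation}\label{eq:W}
\sum_i(Xv_i)^\top W(\gamma_i)Xv_i\le\Big(\frac4{Ns_\ell}+C\ell^3\eta\Big)\|x\|^2\le\frac18\|x\|^2 .
\end{equation}

Next we arrange a zero diagonal. The numbers $b_m=(P+PM_0)_{mm}$ lie in $[1/2,1]$ and are constant on blocks. The principal submatrix of $P$ on the single coordinates is at least $\frac78I$. Hence there is a linear combination $y$ of the vectors $P\one_{m_l}$ with $y_{m_l}=\sqrt{b_{m_l}}$ for all $l$, and with $\|y\|^2\le8\ell/7$. It is constant on blocks, so $y_m^2\le1/2$ there. Let $\tilde y$ vanish on the single coordinates, and let $\tilde y_m=\pm\sqrt{b_m-y_m^2}$ on the blocks, with equally many signs of each kind in every block. Then $\tilde y$ also lies in the range of $P$. Put
\[
M=I+M_0-yy^\top-\tilde y\tilde y^\top .
\]
Its $\ell$ largest eigenvalues are the $1+\gamma_i$, with eigenvectors $v_i$, and the others are less than $1$. The matrix $R=P+PM_0-yy^\top-\tilde y\tilde y^\top$ has zero diagonal. It is not zero, because $P+PM_0$ has rank greater than two. On the range of $P$ we have $(1+\gamma_i)I-M\ge\gamma_iI-M_0>0$. So \eqref{eq:W} gives
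\[
\cH_0(x)\ge\sum_m(2P_{mm}-1)x_m^2-2\sum_i(Xv_i)^\top W(\gamma_i)Xv_i\ge\frac12\|x\|^2 .
\]
Thus $M$ is $\ell$-stable.

For general $q$, let $M_0$ be the direct sum of the matrices constructed for $\ell_1,\dots,\ell_q$, and concatenate the vectors $y$ and the vectors $\tilde y$. Inequality~\eqref{eq:W} holds summand by summand. The argument from the definition of $M$ onwards is unchanged. \hfill$\square$

\medskip
\noindent\textsc{Proof of Lemma~\ref{lem:sign}.} \emph{Removing a negative term.}
Let $M_1$ be the given matrix, and put
\[
M_2=0_3\oplus M_1,\qquad h=(1,1,1,\eta y^\top)^\top,\qquad M=M_2+\sigma^{-1}hh^\top .
\]
Let $\Gamma$ be a circle for $M_1$ as in \eqref{eq:contour}. It encloses $0$, since the matrix $R$ of $M_1$ has eigenvalues of both signs. With $W=(zI-M_2+X)^{-1}$,
\[
(zI-M+X)^{-1}=W+\frac{Whh^\top W}{\sigma-h^\top Wh}.
\]
At $x=0$ and $\eta=0$ we have $h^\top Wh=3/z\ne0$ on $\Gamma$. The integral \eqref{eq:contour} for $M$ therefore extends to an analytic function $F(x,\eta,\sigma)$ near the origin. Split $x=(x_0,x_1)$ with $x_0\in\R^3$, and let $P_0$ be the projection of $\R^3$ on the orthogonal complement of $(1,1,1)^\top$. Letting $\sigma\downarrow0$ at $\eta=0$ gives
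\[
F(x,0,0)=\tfrac12\|P_0X_0P_0\|^2+F_{M_1}(x_1),
\]
and $\|P_0X_0P_0\|^2\ge\|x_0\|^2/3$. So $F(\cdot,0,0)$ has a critical point at $0$, with positive value and positive definite Hessian. By the implicit function theorem, $F(\cdot,\eta,\sigma)$ has such a critical point $x$ near $0$ for all small $(\eta,\sigma)$.

Take $\eta>0$ small and $\sigma=\eta^2/2$. By continuity, $\Gamma$ encloses all but $k+1$ eigenvalues of $M-X$. These $k+1$ lie to the right of $\Gamma$, because $M-X\ge M_2-X$. By Lemma~\ref{lem:pert}, $M-X$ is $(k+1)$-stable. Finally, put
\[
\Theta'=\sigma^{-1}hh^\top+\big(tI_3\oplus(-yy^\top)\big).
\]
Its range lies in $\R^3\oplus\R y$, and its lower right block is $yy^\top$. So it has rank at most $4$, and it is nonnegative definite for large $t$. The matrix $M-X-(0_3\oplus\Theta)-\Theta'$ is diagonal, as required. \hfill$\square$

\end{document}
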